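\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\def\G{\mathcal{G}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\conv{\operatorname{conv}}
\def\cconv{\overline{\operatorname{conv}}}
\def\cl{\operatorname{cl}}
\def\ri{\operatorname{ri}}
\def\inter{\operatorname{int}}
\def\dom{\operatorname{dom}}
\def\im{\operatorname{im}}
\def\poly{\operatorname{poly}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\exampleqed}{\hfill $\diamond$}

\title{Deciding when Geoffrion's theorem holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

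\begin{document}

\begin{abstract}
Geoffrion's theorem identifies the Lagrangian bound of an integer program with the value of its convexification. Dey, Meunier, and Mor\'an showed that, outside the finite and rational settings, the Lagrangian bound, the optimum over the closed integer hull, and the optimum over the integer hull need not agree. We prove that, for the mixed-integer points of any convex semialgebraic set with algebraic data, these three values are algebraic or infinite, and that they can be computed exactly in polynomial time in fixed dimension. No boundedness, closedness, attainment, or Slater assumption is made. To this end, we extend the theorem of Khachiyan and Porkolab from integer points to their convex hull. In contrast, it is undecidable in some fixed dimension whether a given set satisfies Geoffrion's theorem for all objectives and side constraints, and whether its integer hull is locally polyhedral.
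\end{abstract}

\keywords{Lagrangian relaxation; Geoffrion's theorem; Integer hull; Convex semialgebraic sets; Fixed dimension}

\maketitle

\section{Introduction}

\subsection{The Lagrangian bound and two convexifications}

Let $K\subseteq\R^n$ be convex and let $X\coloneqq K\cap(\Z^p\times\R^{n-p})$. Given $A\in\R^{m\times n}$, $b\in\R^m$, and $c\in\R^n$, consider the mixed-integer program
\begin{equation}\label{eq:master}
\inf\{c\cdot x\colon Ax\geq b,\ x\in X\}\,.
\end{equation}
Moving the constraints $Ax\geq b$ into the objective gives the dual function and the {\em Lagrangian bound}
\[
\G(\lambda)\coloneqq\inf\{c\cdot x+\lambda\cdot(b-Ax)\colon x\in X\}\,,\qquad v^L\coloneqq\sup\{\G(\lambda)\colon\lambda\in\R^m_+\}\,.
\]
The strength of this bound is measured against the two convexified problems
\begin{align}
v^\star&\coloneqq\inf\{c\cdot x\colon Ax\geq b,\ x\in\conv(X)\}\,,\label{eq:conv}\\
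\bar v^\star&\coloneqq\inf\{c\cdot x\colon Ax\geq b,\ x\in\cconv(X)\}\,,\label{eq:closed}
\end{align}
where $\cconv$ stands for the closed convex hull. One always has $v^L\leq\bar v^\star\leq v^\star$. By Geoffrion's theorem~\cite{Geoffrion}, the three values agree when~\eqref{eq:master} is feasible and either $X$ is finite or $K$ is a rational polyhedron.

Dey, Meunier, and Mor\'an~\cite{DMM} showed that each of the two inequalities can be strict, even for a polyhedron $K$ with coefficients in $\Q(\sqrt2)$. They also gave sufficient conditions for equality. For instance, $v^L=\bar v^\star$ holds if~\eqref{eq:closed} has an optimal solution and $\cconv(X)$ is {\em locally polyhedral}, i.e., meets every box in a polytope~\cite[Theorem~1.2]{DMM}. Another condition concerns a single rational dualized constraint. They asked whether attainment can be dropped from the first result, and whether the second extends to several constraints. Counterexamples to both extensions were reported by Pelleriti, Plato, Zimmer, and Pokutta~\cite{Zero}.

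This leaves the underlying problem: given an instance, what is its Lagrangian bound, and does Geoffrion's conclusion hold for it? We solve this problem for all convex semialgebraic sets $K$. These include polyhedra with algebraic coefficients and the feasible sets of second-order cone and semidefinite programs. We obtain:
\begin{itemize}
\item an algorithm, polynomial in fixed dimension, that computes $v^L$, $\bar v^\star$, and $v^\star$ exactly;
\item a proof that no algorithm recognizes the sets $X$ for which these values always agree.
\end{itemize}

\subsection{An example showing the limits of known algorithms}

Fix the dimension. If $K$ is a rational polyhedron, then a description of $\conv(X)$ can be computed in polynomial time~\cite{CHKM,Hartmann,HOW}. If $K$ is a convex semialgebraic set, then the algorithm of Khachiyan and Porkolab~\cite{KP}, which extends that of Lenstra~\cite{Lenstra}, solves integer programs over $K$. When moreover $K$ is bounded and $p=n$, the set $\conv(X)$ is a rational polytope, and the equivalence of optimization and separation~\cite{GLS} solves~\eqref{eq:conv} for rational $A,b,c$. In all these descriptions of the hull, it is a polyhedron, and Geoffrion's theorem holds anyway.

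In general, $\conv(X)$ is not semialgebraic, it need not be closed, and its closure need not be locally polyhedral~\cite{DM}. Khachiyan and Porkolab deal with unboundedness by showing that the search can be restricted to a large box. No such restriction is possible here.

\begin{example}
The following instance is~\cite[Example~1.2]{DMM}. Let
\[
X=\{(x,y,z)\in\Z^3\colon 0\leq y\leq\sqrt2x,\ 0\leq z\leq1,\ z\leq x\}\,,
\]
minimize $-z$, and dualize $y\geq\sqrt2x$. Among the points of $X$ with $z=1$, the quantity $\sqrt2x-y$ gets arbitrarily small. Hence $\G$ is constant and $v^L=-1$. However, this quantity is positive at all points of $X$ other than the origin. If $X$ is replaced by any finite subset containing the origin, then the Lagrangian bound becomes $0$. Truncations of $X$ therefore do not even approximate $v^L$.\exampleqed
\end{example}

\subsection{Main results}

A {\em semialgebraic set} is given by a Boolean combination of sign conditions on polynomials with integer coefficients, written in dense form. Its {\em size} is the bit length of this description. A real algebraic number is given by an integer polynomial and an isolating interval, and computing a value {\em exactly} means producing such a description or one of the symbols $\pm\infty$. The set $K$ is promised to be convex. It may be unbounded, non-closed, or lower-dimensional. Only $n$ is fixed: the number $m$ and the number and degrees of the polynomials are arbitrary.

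\begin{theorem}\label{thm:main}
Fix $n$. There is a polynomial-time algorithm that takes a convex semialgebraic set $K\subseteq\R^n$, an integer $p\leq n$, and $A,b,c$ with real algebraic entries, and decides whether~\eqref{eq:closed} is feasible. If it is, then each of $v^L$, $\bar v^\star$, and $v^\star$ is algebraic or infinite, and the algorithm
\begin{enumerate}[label=\textup{(\roman*)}]
\item computes these three values exactly, and thus decides which of them are equal;
\item finds, for each of~\eqref{eq:conv} and~\eqref{eq:closed}, an optimal solution or reports that there is none;
\item finds, given also a rational number $t_0<v^L$, a vector $\lambda\in\R_+^m$ with $\G(\lambda)>t_0$.
\end{enumerate}
\end{theorem}

In particular, for an instance of size $N$, a non-zero gap between two of the values is at least $2^{-\poly(N)}$. When $v^L$ is finite, there are $\varepsilon$-optimal multipliers of size polynomial in $N$ and $\log(1/\varepsilon)$. To our knowledge, neither the computability nor the algebraicity of the three values was known in this generality.

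The theorem also covers a convex semialgebraic objective $f$ and a fixed number of dualized convex semialgebraic constraints $g_i(x)\leq0$. It suffices to add continuous variables $s_0\geq f(x)$ and $s_i\geq g_i(x)$ to $K$, to minimize $s_0$, and to dualize $s_i\leq0$.

The second result is the geometric statement behind the first. It says that, in fixed dimension, mixed-integer hulls are as tractable as the mixed-integer points themselves.

\begin{theorem}\label{thm:hull}
Fix $n$. Given convex semialgebraic sets $K,D\subseteq\R^n$, an integer $p\leq n$, and real algebraic vectors $c$ and $x_0$, the following can be done in polynomial time.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Decide whether $x_0\in\conv(X)$, and if so write $x_0$ as a convex combination of points of $X$.
\item Decide whether $x_0\in\cconv(X)$, and if not find a linear inequality valid for $X$ and violated by $x_0$.
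\item Compute exactly the infimum of $c\cdot x$ over $D\cap\conv(X)$ and over $D\cap\cconv(X)$, and in each case find a minimizer or report that there is none.
\end{enumerate}
\end{theorem}

One might hope for a criterion on $X$ alone, to be checked once for all $A,b,c$. The third result shows that no exact criterion of this kind is effective. It also shows that the local polyhedrality hypothesis of~\cite[Theorem~1.2]{DMM} cannot be tested, although the conclusion of that theorem can be tested in polynomial time.

\begin{theorem}\label{thm:undec}
There is an $n$ such that both of the following properties of $X=K\cap\Z^n$ are undecidable, given a closed convex semialgebraic set $K\subseteq\R^n$ for which $\conv(X)$ is closed.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The equalities $v^L=\bar v^\star=v^\star$ hold for all $A,b,c$ such that~\eqref{eq:master} is feasible.
\item The set $\conv(X)$ is locally polyhedral.
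\end{enumerate}
In \textup{(i)}, the data $A,b,c$ may range either over the reals or over the integers.
\end{theorem}

The central step towards Theorems~\ref{thm:main} and~\ref{thm:hull} is Lemma~\ref{lem:relax}. Take a valid inequality for $X$, with arbitrary real coefficients. If the continuous relaxation violates it substantially, then the violating region is lattice-free and contains a ball that is neither too small nor too far away. We can then branch as in Lenstra's algorithm, with coefficients whose size does not depend on the inequality. A bounded number of branchings gives a semialgebraic relaxation of polynomial size for which the inequality is almost valid. Quantifier elimination, applied to this relaxation, turns ``almost'' into exact statements.

\section{Proofs}

\subsection{Preliminary results}

We write $B(x,r)$ for the open Euclidean ball, and $\cl$, $\inter$, $\ri$ for closure, interior, and relative interior. A vector $y$ is identified with the function $x\mapsto y\cdot x$. The space $\R^0=\Z^0$ is a single point.

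Up to Section~\ref{subsec:main}, all dimensions are bounded by constants. ``We can compute'' means in polynomial time, and an object is {\em short} if its size is polynomially bounded in the size of the data. Polynomials used as bounds have positive integer coefficients. We rely on four known results.

\begin{enumerate}[label=(T\arabic*)]
\item\label{QE} {\em Quantifier elimination}~\cite{BPR}. From a first-order formula over the reals with a bounded number of variables, we can compute a quantifier-free description of the set it defines. If this set is non-empty, we can compute one of its points, with coordinates in an explicit number field $\Q(\theta)$. Thus closures, interiors, convex hulls, recession cones, and infima of semialgebraic sets can be computed. A non-zero algebraic number of size $N$ has absolute value between $2^{-\poly(N)}$ and $2^{\poly(N)}$.
\item\label{KP} {\em Integer feasibility}~\cite{KP}. Given a convex semialgebraic set, we can compute an integer point in it or decide that there is none.
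\item\label{flat} {\em Flatness}~\cite[Chapter~VII]{Barvinok}. There is an integer $\omega$, depending only on a bound on $s$, such that for every non-empty open convex set $\Omega\subseteq\R^s$ without integer points, some $u\in\Z^s\setminus\{0\}$ satisfies $u\cdot(w-w')\leq\omega$ for all $w,w'\in\Omega$.
\item\label{KLL} {\em Reconstruction}~\cite{KLL}. An algebraic number of size at most $N$ can be computed exactly, in time $\poly(N)$, from a rational approximation with error $2^{-\poly(N)}$.
\end{enumerate}

The unbounded case of~\ref{flat} follows from the bounded one by exhaustion, since a ball inside $\Omega$ leaves finitely many candidates for $u$. If $\Omega$ is semialgebraic, we can compute $u$: the admissible real vectors form a symmetric convex set, and we apply~\ref{KP} to its intersection with each half-space $u_i\geq1$.

\begin{lemma}\label{lem:depth}
There is a polynomial $\rho_0$ with the following property. Let $Y\subseteq\R^d$ be semialgebraic of size at most $N$, with $0\in\inter\conv(Y)$, and let $\gamma=2^{\rho_0(N)}$. Then for every unit vector $y$ there is $x\in Y$ with $\|x\|\leq\gamma$ and $y\cdot x\leq-2/\gamma$.
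\end{lemma}

\begin{proof}
Every unit vector is negative at some point of $Y$. By compactness of the sphere, the conclusion holds for some $\gamma\geq1$. The numbers $\gamma\geq 1$ for which it holds form a half-line with a first-order definition, and~\ref{QE} bounds its endpoint.
\end{proof}

We use Klee's theorem~\cite{Klee} in the following form: if $S$ is closed and $\cconv(S)$ contains no line, then $\cconv(S)$ is the sum of $\conv(S)$ and the recession cone of $\cconv(S)$.

\begin{lemma}\label{lem:klee}
Let $S\subseteq\R^d$ be non-empty and let $C$ be the recession cone of $\cconv(S)$. Then $\cconv(S)=\conv(\cl(S+C))$.
\end{lemma}

\begin{proof}
Set $F=\cconv(S)$, $S'=\cl(S+C)$, and $L=C\cap(-C)$. We have $S'\subseteq F$ and $S'+C=S'$. The closed set $S'\cap L^\perp$ contains the orthogonal projection of $S$ onto $L^\perp$. Its closed convex hull is therefore $F\cap L^\perp$, which contains no line. Klee's theorem gives $F=(F\cap L^\perp)+L\subseteq\conv(S')+C=\conv(S')$.
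\end{proof}

The last preliminary result is standard convex duality. It holds for arbitrary real data.

\begin{lemma}\label{lem:dual}
Suppose that~\eqref{eq:closed} is feasible. Let $Q=\{x\colon Ax\geq b\}$ and
\[
E\coloneqq\{(x-q,\ c\cdot x+t)\colon x\in X,\ q\in Q,\ t\geq0\}\,.
\]
Then $v^\star=\inf\{t\colon(0,t)\in\conv(E)\}$ and $v^L=\inf\{t\colon(0,t)\in\cconv(E)\}$.
\end{lemma}

\begin{proof}
The set $\conv(E)$ is obtained by replacing $X$ with $\conv(X)$, which gives the first equality. Let $\varphi(u)=\inf\{t\colon(u,t)\in\conv(E)\}$. The lower semicontinuous hull of $\varphi$ has epigraph $\cconv(E)$ and is less than $+\infty$ at $0$. Its value at $0$ is thus $\varphi^{**}(0)$~\cite[Corollary~7.2.1 and Theorem~12.2]{Rockafellar}. Finally,
\[
\varphi^{**}(0)=\sup_y\Bigl(\inf_{x\in X}(c-y)\cdot x+\inf_{q\in Q}y\cdot q\Bigr)=v^L\,,
\]
because $\inf_{q\in Q}y\cdot q=\sup\{\lambda\cdot b\colon\lambda\geq0,\ A^\top\lambda=y\}$ by linear programming duality.
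\end{proof}

\subsection{Chain sets}

The last two lemmas lead us to take closures of projections of mixed-integer sets, and we will have to do so repeatedly. We therefore work with a class of sets that is stable under these operations.

A {\em relation} from $\R^s$ to $\R^d$ is a convex semialgebraic set $M\subseteq\R^s\times\R^d$. We set $M(W)=\{x\colon(w,x)\in M\text{ for some }w\in W\}$ and define $M^{-1}(\cdot)$ symmetrically. We also set $\dom M=M^{-1}(\R^d)$ and $\im M=M(\R^s)$. If $\dom M$ has non-empty interior, then the projection from the affine hull of $M$ to $\R^s$ is onto, hence open. In that case, for every open convex set $O$ meeting $\im M$,
\begin{equation}\label{eq:open}
(\ri M)^{-1}(O)\text{ is a non-empty open convex subset of }\inter\dom M\,.
\end{equation}

A {\em chain} $\Phi$ is a finite sequence of operations, each of the form $W\mapsto M(W)$ for a relation $M$, or $W\mapsto\cl W$, that transforms subsets of $\R^p$ into subsets of $\R^d$. We call $S=\Phi(\Z^p)$ a {\em chain set} of {\em rank} $p$. It is given by $\Phi$, and its size is the total size of the relations. The length of the chain and all dimensions in it are bounded by constants, on which our polynomials may depend. All recursions below have bounded depth, so this remains true throughout.

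The set $X$ is a chain set. The class of chain sets is stable under closures, under affine maps with algebraic coefficients, and under intersections and Minkowski sums with convex semialgebraic sets.

A chain commutes with finite unions and maps $\varnothing$ to $\varnothing$. For $a\in\Z^p\setminus\{0\}$ and $k\in\Z$, the set
\[
S[a,k]\coloneqq\Phi(\{z\in\Z^p\colon a\cdot z=k\})\subseteq S
\]
is a {\em slice} of $S$. If $a\cdot z=k$ has no integer solution, the slice is empty. Otherwise, we can compute an affine parametrization of the solutions by $\Z^{p-1}$, which presents the slice as a chain set of rank $p-1$.

A {\em model} of $S$ is a pair $(U,M)$, where $U$ is an integer matrix mapping $\Z^p$ onto $\Z^s$ for some $s\geq0$, and $M$ is a relation from $\R^s$ to $\R^d$, such that
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} $\dom M$ has non-empty interior;
\item\label{M2} $M(\Z^s\cap\inter\dom M)\subseteq S$;
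\item\label{M3} $\Phi(\{z\in\Z^p\colon Uz\in W\})\subseteq M(W)$ for every $W\subseteq\Z^s$.
\end{enumerate}
Note that $S\subseteq\im M$, with equality when $s=0$. A model is a mixed-integer formulation of $S$ that is allowed to contain extra points over the boundary of its domain.

The next lemma shows that taking a closure erases integrality in the unbounded directions. Related arguments appear in~\cite{KP}, through Kronecker's theorem, and in~\cite{LVZ}.

\begin{lemma}\label{lem:model}
Given a chain set $S$, we can conclude that $S$ is empty, or compute a slice equal to $S$, or compute a model $(U,M)$ of $S$. In the last case, if the chain ends with a closure, then $M^{-1}$ maps bounded sets to bounded sets.
\end{lemma}

\begin{proof}
We use induction on the length of the chain. For the empty chain, take $U$ and $M$ to be the identity. The first two outcomes persist when an operation is appended. So suppose that $S$ has a model $(U,M)$, and append an operation.

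{\em The operation is a relation $M_1$.} Let $M'$ be the composition of $M$ and $M_1$. Since $\dom M'\subseteq\dom M$, the pair $(U,M')$ satisfies~\ref{M2} and~\ref{M3} for $M_1(S)$. If $M'$ is empty, so is $M_1(S)$. If~\ref{M1} holds, we have a model. Otherwise, compute a hyperplane containing $\dom M'$, with coefficients in a number field $\Q(\theta)$. Expanding its equation in a basis of $\Q(\theta)$ over $\Q$ gives rational equations satisfied by all its integer points. One of them can be scaled to $u\cdot w=k$ with $u\in\Z^s\setminus\{0\}$ and $k\in\Z$. By~\ref{M3} with $W=\{w\in\Z^s\colon u\cdot w\neq k\}$, the set $M_1(S)$ equals its slice with parameters $U^\top u$ and $k$.

{\em The operation is the closure.} Let $V$ be the linear space of all $u\in\R^s$ that are bounded on $M^{-1}(B)$ for every ball $B$. By~\ref{QE}, we can compute a matrix over a number field whose kernel is $V$. Expanding as above gives rational equations for $V\cap\Q^s$, and then a basis of the lattice $V\cap\Z^s$. Let $T$ be the matrix having this basis as its $s'$ rows. It maps $\Z^s$ onto $\Z^{s'}$. We claim that $TU$ and
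\[
M'\coloneqq\cl\{(Tw,x)\colon(w,x)\in M\}
\]
form a model of $\cl S$. Property~\ref{M1} is clear, and the boundedness statement follows from the definition of $V$.

For~\ref{M3}, let $W'\subseteq\Z^{s'}$ and $x\in\cl\Phi(\{z\in\Z^p\colon TUz\in W'\})$. By~\ref{M3} for $M$, there are $(w_i,x_i)\in M$ with $Tw_i\in W'$ and $x_i\to x$. The integer vectors $Tw_i$ are bounded, so one value $w'\in W'$ occurs infinitely often. Then $(w',x)\in M'$.

For~\ref{M2}, let $(w',x')\in M'$ with $w'\in\Z^{s'}\cap\inter\dom M'$, and let $B$ be a ball centered at $x'$. We must show that $B$ meets $S$. Linear maps commute with relative interiors~\cite[Theorems~6.3 and~6.6]{Rockafellar}. Hence $\ri M'$ is the image of $\ri M$, and it has a point with first component $w'$. Moving this point towards $(w',x')$, we obtain $(w_0,x_0)\in\ri M$ with $Tw_0=w'$ and $x_0\in B$. By~\eqref{eq:open}, the set
\[
\Omega\coloneqq(\ri M)^{-1}(B)\cap\{w\colon Tw=w'\}
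\]
is non-empty, convex, and open in the affine space $\{w\colon Tw=w'\}$. If $\Omega$ contains an integer point, then $B$ meets $S$ by~\ref{M2} for $M$.

Suppose that it does not. Up to a unimodular change of variables, $T$ is a coordinate projection. So~\ref{flat} gives $u\in\Z^s$, outside the row space of $T$, that is bounded on $\Omega$. Let $\Lambda$ be a linear right inverse of $(w,x)\mapsto Tw$ with values in the linear space parallel to the affine hull of $M$; it exists by~\ref{M1}. Let $(w,x)$ range over the points of $M$ with $x$ in some fixed ball. Then $Tw$ stays bounded. For a small $\tau>0$ independent of $(w,x)$, the point
\[
\tau(w,x)+(1-\tau)\Bigl((w_0,x_0)-\frac{\tau}{1-\tau}\Lambda(Tw-w')\Bigr)
\]
lies in $\ri M$ and has its second component in $B$. Its first component is mapped to $w'$ by $T$, and thus lies in $\Omega$. It follows that $u\cdot w$ stays bounded. Hence $u\in V\cap\Z^s$, which contradicts the choice of $u$.
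\end{proof}

The second half of the next proof is a version of the finiteness property of Mor\'an, Dey, and Vielma~\cite{MDV}.

\begin{lemma}\label{lem:envelope}
We can decide whether a chain set $S$ is empty. If it is not, we can compute a point of $S$ and a semialgebraic set $\widehat S\supseteq S$ such that every linear function bounded below on $S$ is bounded below on $\widehat S$.
\end{lemma}

\begin{proof}
We use induction on the rank. By Lemma~\ref{lem:model}, we may assume that $S$ has a model $(U,M)$. Apply~\ref{KP} to $\inter\dom M$. If there is no integer point, compute $u$ as in~\ref{flat}. By~\ref{M3}, the set $S$ is the union of at most $\omega+1$ slices $S[U^\top u,k]$. We treat each of them and take the union of the resulting sets.

Suppose now that we find $w_0\in\Z^s\cap\inter\dom M$. Any point of $M(\{w_0\})$ belongs to $S$. We set $\widehat S=\im M$. It suffices to show that a linear function $y$ unbounded below on $\im M$ is unbounded below on $M(\Z^s\cap\inter\dom M)$. We prove this by induction on $s$, for every relation having an integer point $w_0$ in the interior of its domain. The case $s=0$ is trivial.

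Suppose for a contradiction that $y\geq\beta$ on $M(\Z^s\cap\inter\dom M)$. Then $(\ri M)^{-1}(\{x\colon y\cdot x<\beta\})$ has no integer point. By~\eqref{eq:open} and~\ref{flat}, some non-zero integer vector $u$ is bounded on this set. Hence there are $(w_i,x_i)\in M$ with $y\cdot x_i\to-\infty$ and $u\cdot w_i$ bounded. Let $H=\{w\colon u\cdot w=u\cdot w_0\}$, and fix two points of $M$ lying strictly on opposite sides of $H\times\R^d$. A convex combination of $(w_i,x_i)$ with one of them lies in $M_0\coloneqq M\cap(H\times\R^d)$, and the weight of $(w_i,x_i)$ in it is bounded away from $0$. So $y$ is unbounded below on $\im M_0$. The interior of $\dom M_0$ in $H$ is $H\cap\inter\dom M$. Identifying $H\cap\Z^s$ with $\Z^{s-1}$, we contradict the induction hypothesis.
\end{proof}

The recession cone of a closed convex set is determined by the linear functions bounded below on it~\cite[Corollary~14.2.1]{Rockafellar}. Thus $\cconv(S)$ and $\cconv(\widehat S)$ have the same recession cone $C$, which we can compute. By Lemma~\ref{lem:klee},
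\begin{equation}\label{eq:tilde}
\widetilde S\coloneqq\cl(S+C)\quad\text{is a closed chain set with}\quad\conv(\widetilde S)=\cconv(S)\,.
\end{equation}
For $S=\varnothing$, we let $\widetilde S=S$.

Xu, Wei, and Yu~\cite{XWY} proved that compact mixed-integer convex representable sets are finite unions of compact convex sets. We need an analogue for chain sets, with a bound on the size of the pieces.

\begin{lemma}\label{lem:pieces}
Let $S$ be a closed chain set contained in $B(0,r)$, where $r$ is a given integer. Then $S$ is a finite union of semialgebraic sets, each of which is short.
\end{lemma}

\begin{proof}
We may assume that the chain ends with a closure. Its slices then do too, and we use induction on the rank. By Lemma~\ref{lem:model}, we may assume that $S$ has a model $(U,M)$ with $M^{-1}(B(0,r))$ bounded. If $s=0$, then $S=\im M$. Otherwise,~\ref{QE} gives a short integer $k_0$ such that $|w_1|\leq k_0$ on $M^{-1}(B(0,r))$. By~\ref{M3}, the image under $\Phi$ of $\{z\in\Z^p\colon|(Uz)_1|>k_0\}$ misses $B(0,r)$, and is thus empty. Hence $S$ is the union of the short slices $S[U^\top e_1,k]$ with $|k|\leq k_0$.
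\end{proof}

\subsection{Short relaxations}

In the following lemma, it is essential that the bound on $N$ does not depend on $O$, and that the precision is measured in terms of the size of the output $Y$.

\begin{lemma}\label{lem:relax}
For every polynomial $\rho$ there is a polynomial $\sigma$ with the following property. Let $S\subseteq\R^d$ be a chain set of size $N_0$, and let $O$ be an open convex set disjoint from $S$. Then there are an integer $N\in[N_0,\sigma(N_0)]$ and a semialgebraic set $Y\supseteq S$ of size at most $N$ such that, for $\gamma=2^{\rho(N)}$,
\begin{equation}\label{eq:shallow}
\text{no point $x\in Y$ with $\|x\|\leq\gamma$ satisfies $B(x,1/\gamma)\subseteq O$.}
\end{equation}
If $O$ is semialgebraic, we can compute $N$ and $Y$ from $S$ and $O$.
\end{lemma}

\begin{proof}
We maintain a semialgebraic set $Y_0$ disjoint from $O$, and a list of chain sets $S_j\subseteq S$ with models $(U_j,M_j)$, such that $S\subseteq Y_0\cup\bigcup_jS_j$. To insert a chain set in the list, we apply Lemma~\ref{lem:model} repeatedly, until the set is discarded as empty or receives a model. This does not increase its rank. Initially, $Y_0=\varnothing$ and we insert $S$.

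At each step, let $Y=Y_0\cup\bigcup_j\im M_j$, and let $N$ be the sum of $N_0$ and the sizes of $Y_0$, of $Y$, and of the list. If~\eqref{eq:shallow} holds, we stop. Otherwise, a violating point belongs to $\im M_j$ for some $j$, since it lies in $O$. Write $M=M_j\subseteq\R^s\times\R^d$ and $\Omega=M^{-1}(O)$.

We claim that there is $r>0$ such that, for every $x\in\im M$ with $\|x\|\leq\gamma$, the set $M^{-1}(B(x,1/\gamma))$ contains a ball $B(w,r)$ with $\|w\|\leq1/r$. Indeed, these points $x$ are covered by finitely many balls of radius $1/(2\gamma)$ centered in $\im M$, and the preimage of each of these balls has non-empty interior by~\eqref{eq:open}. The claim is a first-order condition on $r$ that involves only $M$ and $\gamma$. By~\ref{QE}, we may therefore take $r=2^{-\poly(N)}$, with a polynomial independent of $O$.

In particular, the convex set $\Omega$ contains such a ball $B(w,r)$. Its interior has no integer point, by~\ref{M2} and because $O\cap S=\varnothing$. So $s\geq1$, and~\ref{flat} gives $u\in\Z^s\setminus\{0\}$ along which $\Omega$ has width at most $\omega$. Let $k=\lceil\inf_\Omega u\rceil-1$. Then $k<u<k+\omega+2$ on $\Omega$, and the ball forces
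\begin{equation}\label{eq:uk}
\|u\|\leq\frac{\omega}{2r}\,,\qquad|k|\leq\frac{\|u\|}{r}+\omega+1\,.
\end{equation}
We add to $Y_0$ the set $M(\{w\colon u\cdot w\leq k\text{ or }u\cdot w\geq k+\omega+2\})$, which misses $O$ by the definition of $\Omega$. We remove $S_j$ from the list and insert the slices $S_j[U_j^\top u,i]$ for $k<i<k+\omega+2$. By~\ref{M3}, the set $S$ is still covered.

Each step replaces one set by at most $\omega+1$ sets of smaller rank. If $S$ has rank $p$, there are thus at most $(\omega+2)^p$ steps, which is a constant. By~\eqref{eq:uk}, each step replaces $N$ by at most $\poly(N)$, independently of $O$. This gives $\sigma$. When $O$ is semialgebraic, we can test~\eqref{eq:shallow} and compute $j$, $u$, and $k$ by~\ref{QE} and~\ref{KP}.
\end{proof}

\begin{lemma}\label{lem:weak}
Given a chain set $S\subseteq\R^d$ with $d\geq1$, we can compute either a vector $y\neq0$ that is non-negative on $S$, or a finite subset of $S$ whose convex hull contains $0$ in its interior.
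\end{lemma}

\begin{proof}
Let $\sigma$ be given by Lemma~\ref{lem:relax} for $\rho=\rho_0$, let $N_0$ be the size of $S$, and set $R=2^{\rho_0(\sigma(N_0))}$. Call a rational vector $y$ {\em almost valid} if $\|y\|\geq1$ and $S$ misses
\[
O_y\coloneqq\{x\in B(0,R+1)\colon y\cdot x<-1/R\}\,.
\]

Suppose that we know an almost valid $y$. Compute $Y$ and $N$ by Lemma~\ref{lem:relax} with $O=O_y$, and note that $\gamma=2^{\rho_0(N)}\leq R$. If $0$ were interior to $\conv(Y)$, Lemma~\ref{lem:depth} would give $x\in Y$ with $\|x\|\leq\gamma$ and $y\cdot x\leq-2\|y\|/\gamma$. Then $B(x,1/\gamma)\subseteq O_y$, contrary to~\eqref{eq:shallow}. So some non-zero vector is non-negative on $Y\supseteq S$, and we compute one by~\ref{QE}.

We search for an almost valid vector with the ellipsoid method~\cite[Theorem~3.2.1]{GLS}, in each of the $2d$ boxes $\{y\in[-3,3]^d\colon\pm y_i\geq1\}$. For a rational query $y$ in the box, apply Lemma~\ref{lem:envelope} to $S\cap O_y$. If this set is empty, we are done. Otherwise we record one of its points $x$, and round $x$ to a rational vector $x'$ of size $O(\log R)$ with $\|x-x'\|_1\leq1/(12R)$. We return the cut $\{y'\colon y'\cdot x'\geq-1/(2R)\}$, which excludes $y$. Set $\eta=1/(4dR(R+1))$. We stop a run when the remaining volume is less than $\eta^d$, which takes polynomially many queries.

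Suppose that all runs stop in this way, and that some vector $y_0$ with $\|y_0\|_\infty=2$ is non-negative on all recorded points. The cube $y_0+[-\eta,\eta]^d$ lies in one of the boxes. Each of its points $y'$ satisfies $y'\cdot x\geq-1/(4R)$ for every recorded $x$, and hence satisfies every cut. This contradicts the volume bound. So there is no such $y_0$, which means that $0$ is interior to the convex hull of the recorded points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hull}}

We treat membership, separation, and optimization in turn, for all chain sets. The inductions on the dimension follow the pattern of facial reduction~\cite{BW}.

\begin{proposition}\label{prop:member}
Given a chain set $S\subseteq\R^d$, we can decide whether $0\in\conv(S)$, and if so write $0$ as a convex combination of at most $d+1$ points of $S$.
\end{proposition}

\begin{proof}
For $d=0$, use Lemma~\ref{lem:envelope}. For $d\geq1$, apply Lemma~\ref{lem:weak}. If it returns a finite set, try all subsets with at most $d+1$ elements. If it returns $y$, then $0\in\conv(S)$ if and only if $0\in\conv(S\cap y^\perp)$. We identify $y^\perp$ with $\R^{d-1}$ by deleting a coordinate, and conclude by induction.
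\end{proof}

\begin{proposition}\label{prop:sep}
Given a chain set $S\subseteq\R^d$ of size $N$ with $0\notin\cconv(S)$, we can compute a vector that is at least $1$ on $S$. In particular, the distance from $0$ to $\cconv(S)$ is at least $2^{-\poly(N)}$.
\end{proposition}

\begin{proof}
We first show, by induction on $d$, that a short such vector exists. If $S$ is empty, the zero vector works; this covers $d=0$. Otherwise, by~\eqref{eq:tilde}, we may assume that $S$ and $F\coloneqq\conv(S)$ are closed. Let $C$ be the recession cone of $F$. If $C$ contains a line, take a short linear map onto $\R^{d-1}$ whose kernel is such a line. The image of $F$ is closed and misses $0$, so the induction hypothesis applies to the image of $S$.

Suppose then that $C$ is pointed. Call a linear function {\em coercive} if it is positive on $C\setminus\{0\}$. A coercive function has compact sublevel sets on $\cconv(\widehat S)$. If it is short, it thus has a short lower bound on $\widehat S$, by~\ref{QE}. Fix a short coercive function $g$.

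Lemma~\ref{lem:weak} gives a short $y\neq0$ that is non-negative on $S$, and hence on $C$. Let $S_0=S\cap y^\perp$. The set $\conv(S_0)=F\cap y^\perp$ is closed and misses $0$. By induction, there is a short $h_0$ with $h_0\geq1$ on $S_0$, where we take $h_0=0$ if $S_0$ is empty. In both cases $h_0\geq0$ on $C\cap y^\perp$, since this is the recession cone of $F\cap y^\perp$ when the latter is non-empty.

Choose a short $\kappa\geq0$ such that $g+\kappa h_0\geq2$ on $S_0$. This function is positive on $(C\cap y^\perp)\setminus\{0\}$. By compactness of the set of unit vectors of $C$, the function $h\coloneqq g+\kappa h_0+\mu y$ is coercive for some $\mu$, and $\mu$ can be taken short by~\ref{QE}. We still have $h\geq2$ on $S_0$, and $h\geq-\beta$ on $S$ for a short $\beta\geq0$.

The closed chain set $S_1\coloneqq\{x\in S\colon h\cdot x\leq1\}$ lies in the bounded short set $\{x\in\widehat S\colon h\cdot x\leq1\}$, and hence in a ball of short radius. It misses $S_0$, so $y$ is positive on it. If $S_1$ is empty, then $h$ is the desired vector. Otherwise, the minimum $\alpha$ of $y$ on the compact set $S_1$ is positive. It is the infimum of $y$ on one of the pieces of Lemma~\ref{lem:pieces}, so it is short. The short vector $h+\frac{\beta+1}{\alpha}y$ is at least $1$ both on $S_1$ and on $S\setminus S_1$. This completes the induction.

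We now know an explicit lower bound $\delta=2^{-\poly(N)}$ on the distance from $0$ to $\cconv(S)$. Applied to $S+B(0,\delta)$, Lemma~\ref{lem:weak} must therefore return a vector $y\neq0$. It satisfies $y\geq\delta\|y\|$ on $S$, and it remains to rescale it.
\end{proof}

\begin{proposition}\label{prop:value}
Given a chain set $S\subseteq\R^d\times\R$, the value $v\coloneqq\inf\{t\colon(0,t)\in\conv(S)\}$ is algebraic or infinite, and we can compute it exactly.
\end{proposition}

\begin{proof}
If $S$ is empty, then $v=+\infty$. Otherwise, we replace $S$ by $S+(\{0\}\times\R_+)$, which does not change $v$. If $d\geq1$, apply Lemma~\ref{lem:weak} to the projection of $S$ onto $\R^d$. If it returns a vector $y$, then intersecting $S$ with $y^\perp\times\R$ does not change $v$, and we conclude by induction on $d$.

We may thus assume that $0$ is interior to the projection of $\conv(S)$. As $\conv(S)$ is stable under increasing the last coordinate, the axis $\{0\}\times\R$ meets its interior. With $F=\cconv(S)$, it follows that $v=\inf\{t\colon(0,t)\in F\}$, and that $(0,t)\in\inter\conv(S)$ for all $t>v$. We have $v=-\infty$ exactly when $(0,-1)$ belongs to the recession cone $C$ of $F$, which we can test. Suppose from now on that $v$ is finite.

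We show that $v$ is short. Let $\nu$ be a unit inner normal of $F$ at the boundary point $(0,v)$. Its last coordinate is non-negative, and the open half-space
\[
O\coloneqq\{\xi\colon\nu\cdot\xi<\nu\cdot(0,v)\}
\]
misses $S$. Apply Lemma~\ref{lem:relax}, with a polynomial $\rho$ specified below, to get $Y$ and $N$. Let
\[
v_1\coloneqq\inf\{t\colon(0,t)\in\inter\conv(Y\cap\widehat S)\}\,.
\]
Since $S\subseteq Y\cap\widehat S$, the set on the right is the interval $(v_1,+\infty)$, and $v_1\leq v$. Since the recession cone $C$ of $\cconv(\widehat S)$ does not contain $(0,-1)$, the number $v_1$ is finite. By~\ref{QE}, it is algebraic of size $\poly(N)$.

Suppose that $v_1<v$. Then $(0,v_1)\notin F$, and Proposition~\ref{prop:sep} applied to $S-(0,v_1)$ gives $v\geq v_1+\delta$ with $\delta=2^{-\poly(N)}$. The point $a\coloneqq(0,v_1+\delta)$ has size $\poly(N)$, lies in $\cl O$, and is interior to $\conv(Y)$. Lemma~\ref{lem:depth}, applied to $Y-a$ and $\nu$, gives $\gamma'=2^{\poly(N)}$ and $\xi\in Y$ such that
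\[
\|\xi\|\leq\|a\|+\gamma'\qquad\text{and}\qquad B(\xi,1/\gamma')\subseteq O\,.
\]
None of these polynomials in $N$ depends on $\rho$. We can therefore choose $\rho$ beforehand so that $\|a\|+\gamma'\leq2^{\rho(N)}$, and then $\xi$ contradicts~\eqref{eq:shallow}. Hence $v=v_1$. As $N$ is polynomially bounded in the size of $S$, the number $v$ is short.

Finally, $(0,t)$ belongs to $\conv(S)$ if $t>v$, and does not if $t<v$. Bisection with Proposition~\ref{prop:member} approximates $v$ to the precision required by~\ref{KLL}, which then gives $v$ exactly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Item~(i) is Proposition~\ref{prop:member} for $X-x_0$. Item~(ii) follows from Proposition~\ref{prop:member} for $\widetilde X-x_0$ and Proposition~\ref{prop:sep} for $X-x_0$.

For item~(iii), consider the chain set $S=\{(x-q,\ c\cdot x)\colon x\in X,\ q\in D\}$. A point $(0,t)$ belongs to $\conv(S)$ exactly when $t=c\cdot x$ for some $x\in D\cap\conv(X)$. So Proposition~\ref{prop:value} computes the infimum $v$. If $v$ is finite, Proposition~\ref{prop:member} decides whether it is attained, and if so gives a convex combination $(0,v)=\sum_i\alpha_i(u_i,t_i)$ of at most $n+2$ points of $S$. By Lemma~\ref{lem:envelope}, we find $x_i\in X\cap(D+u_i)$ with $c\cdot x_i=t_i$. Then $\sum_i\alpha_ix_i$ is a minimizer. For $\cconv(X)$, we proceed in the same way with $\widetilde X$ in place of $X$.
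\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each row of $Ax\geq b$ involves only $n+1$ algebraic numbers. Applying~\ref{QE} row by row, we compute a semialgebraic description of $Q=\{x\colon Ax\geq b\}$. Theorem~\ref{thm:hull} with $D=Q$ gives $v^\star$ and $\bar v^\star$, decides the feasibility of~\eqref{eq:closed}, and proves item~(ii). The set $E$ of Lemma~\ref{lem:dual} is a chain set. By that lemma and~\eqref{eq:tilde}, Proposition~\ref{prop:value} applied to $\widetilde E$ gives $v^L$. This proves item~(i).

For item~(iii), note that $t_0<v^L\leq\bar v^\star<+\infty$. So $\cconv(E)$ contains $(0,v^L)$ but not $(0,t_0)$. Proposition~\ref{prop:sep} gives a linear function strongly separating $(0,t_0)$ from $E$. Comparing its values at these two points shows that its last coefficient is positive, so we may write it as $(-y,1)$. Then
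\[
\inf_{x\in X}(c-y)\cdot x+\inf_{q\in Q}y\cdot q>t_0\,.
\]
The second infimum is finite. It equals the maximum of $\lambda\cdot b$ subject to $\lambda\geq0$ and $A^\top\lambda=y$, and this maximum is attained at a vector with at most $n$ non-zero entries. We find such a $\lambda$ by trying all supports and using~\ref{QE}. It satisfies $\G(\lambda)>t_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undec}}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
There is a $k$ such that no algorithm decides whether a polynomial $f\in\Z[w_1,\ldots,w_k]$ has an integer zero~\cite{Matiyasevich}. From $f$, we build a set $K\subseteq\R^{k+5}$ for which both properties hold if $f$ has no integer zero, and both fail otherwise.

Let $e=\max(1,\deg f)$. The Hessian of $(1+\|w\|^2)^e$ dominates $2e(1+\|w\|^2)^{e-1}I$, while the entries of the Hessian of $f^2$ have degree at most $2e-2$. We can thus find a positive integer $\Gamma$ such that, for $h(w)\coloneqq\Gamma(1+\|w\|^2)^e$, the function
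\[
g(w,s)\coloneqq s-h(w)+f(w)^2
\]
is concave. Let $P$ be the closed convex cone $\{x\in\R^3\colon x_1,x_2\geq0,\ x_1x_2\geq x_3^2\}$, and set
\[
K\coloneqq\bigl\{(w,s,x,t)\colon s\geq h(w),\ t\geq\|x\|^2,\ \operatorname{dist}(x,P)^2\leq t\,g(w,s)\bigr\}\,.
\]
Where the first two constraints hold, $t$ and $g$ are non-negative and $\sqrt{tg}$ is concave. So $K$ is closed and convex, and~\ref{QE} gives a semialgebraic description of it.

Consider an integer point satisfying the first two constraints. There, $g$ is a non-negative integer. If $g\geq1$, the third constraint holds, because $\operatorname{dist}(x,P)\leq\|x\|$. We have $g=0$ exactly when $s=h(w)$ and $f(w)=0$, and in this case the third constraint reads $x\in P$.

The set $X$ is stable under adding the unit vectors $e_s$ and $e_t$, and the first two constraints confine the recession cone of $\cconv(X)$ to the cone generated by these vectors. By Klee's theorem, $\conv(X)$ is closed. In particular, $\bar v^\star=v^\star$ for all data.

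{\em Suppose that $f(w_0)=0$ for some $w_0\in\Z^k$.} Minimize $x_3$, and dualize the constraints $w=w_0$, $s=h(w_0)$, and $x_1\leq0$. These data are integral, and $(w_0,h(w_0),0,0)$ is feasible for~\eqref{eq:master}. Since $h$ is strictly convex, a convex combination of points of $X$ with $(w,s)=(w_0,h(w_0))$ uses only points with these coordinates. Every feasible solution of~\eqref{eq:conv} thus has $x\in P$ and $x_1\leq0$, whence $x_3=0$. So $\bar v^\star=v^\star=0$, and this value is attained.

On the other hand, for every integer $j$, the set $X$ has a point with $(w,s)=(w_0,h(w_0))$ and $x=(1,j^2,-j)$. At this point, the Lagrangian equals $-j$ plus the multiplier of $x_1\leq0$. Hence $v^L=-\infty$, and~(i) fails. By~\cite[Theorem~1.2]{DMM}, recalled in the introduction,~(ii) fails as well.

{\em Suppose that $f$ has no integer zero.} Then $X=X_1\times X_2$, where $X_1$ and $X_2$ are the sets of integer points satisfying $s\geq h(w)$ and $t\geq\|x\|^2$, respectively. Their convex hulls are the epigraphs of finite convex functions $\varphi\geq h$ and $\psi\geq\|\cdot\|^2$.

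The affine functions supporting $\varphi$ at the points of a given box have bounded coefficients. As $h$ grows superlinearly, their graphs together contain only finitely many points of $X_1$. For $w$ in the box, $(w,\varphi(w))$ is a convex combination of such points. Therefore $\conv(X_1)$ is locally polyhedral. The same argument applies to $\conv(X_2)$, and~(ii) holds.

To prove~(i) for all real data, it suffices by Lemma~\ref{lem:dual} to show that $\conv(E)$ is closed. This set is a linear image of $\conv(X)\times Q\times\R_+$. More generally, let $F$ be a non-empty set defined by finitely many inequalities, each of which is linear or is one of $s\geq\varphi(w)$ and $t\geq\psi(x)$. We show that $\pi(F)$ is closed for every linear map $\pi$, by induction on the number of inequalities.

Let $r$ be a recession direction of $F$ in the kernel of $\pi$. By superlinear growth, its $w$-part vanishes if $s\geq\varphi(w)$ is present, and its $x$-part vanishes if $t\geq\psi(x)$ is present. So the slack of each inequality increases along $r$ at a constant non-negative rate. If one of these rates is positive, the corresponding inequality can be deleted without changing $\pi(F)$, and the induction hypothesis applies. If all rates vanish for every such $r$, then all these directions lie in the lineality space of $F$, and $\pi(F)$ is closed by~\cite[Theorem~9.1]{Rockafellar}.
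\end{proof}

\section{Concluding remarks}

For convex semialgebraic sets, the validity of Geoffrion's theorem can be decided instance by instance, but not for all instances on a given set at once. All bounds in the proof of Theorem~\ref{thm:main} are effective, so it also gives a finite algorithm when $n$ is part of the input. Three questions remain.

The first concerns the running time. Each branching step in Lemma~\ref{lem:relax} may increase the size polynomially, so the exponent grows very quickly with $n$, and the algorithm is not meant to be practical. We do not know whether the exponent can be made polynomial in $n$, as it is for integer feasibility in~\cite{KP}.

The second concerns optimal multipliers. Theorem~\ref{thm:main} decides attainment in~\eqref{eq:conv} and~\eqref{eq:closed}, and it provides multipliers of any prescribed accuracy. It does not decide whether the supremum defining $v^L$ is attained.

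The third concerns block structure, where $X$ is a product of many sets of fixed dimension linked by a fixed number of constraints. With the blocks $[0,\sqrt{a_j}]$ and the single constraint $\sum_jx_j\geq b$, feasibility is already the sum-of-square-roots problem. It would be interesting to know whether such arithmetic is the only obstacle, that is, whether the three values can be computed in polynomial time with an oracle for exact operations on algebraic numbers.

\end{document}
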